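# ON THE RECOVERY OF THE INDEXES IN MULTI-INDEX ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multi-index additive model is interpreted through its indexes, but a bound on the prediction error does not say how well they are estimated. In this article, we determine the minimax rate for the indexes when they may be arbitrarily close to one another. The number $D\ge2$ of indexes is fixed and known. We assume that the regression function stays a fixed small distance away from all sums of $D-1$ ridge functions and a polynomial of degree at most $2D-2$. For $p$ standard normal covariates, under bounds on the fourth moment of the response and on the mean squared gradient, the rate is
$$\min\{1,\ \sqrt{p/n}+n^{-1/(2D)}\}.$$
The second term remains when the central space is known. We also find the sharp dependence on the angles between the indexes, the size of the ridge functions, and the signal strength up to a fixed Hermite degree. The main tool is a stability inequality which needs no smoothness and whose constant depends only on $D$. For fixed $p$, the rate $n^{-1/(2D)}$ also holds for bounded Lipschitz regression functions under an unknown design density bounded above and below on a ball.

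## CHAPTER 1. INTRODUCTION

Regression on many covariates is often made tractable by letting the response depend on a few linear combinations of them. The multi-index additive model, or projection pursuit regression (Friedman & Stuetzle (1981)), takes the form
$$Y_i=f_1(X_i'\beta_1)+\cdots+f_D(X_i'\beta_D)+\epsilon_i,\qquad i=1,\dots,n,\tag{1.0-1}$$
where the indexes $\beta_d\in\mathbb R^p$ are unknown unit vectors and the ridge functions $f_d$ are unknown. Methods of sufficient dimension reduction (Li (1991); Dalalyan et al. (2008)) estimate the span of the indexes, called the central space. To interpret the separate components, one needs the indexes themselves.

Liang (2022) proposed a Bayesian treatment of (1.0-1) and used the loadings of each index to interpret real data. That work asks whether estimating the central space is enough to recover the rest of the model, and whether the two tasks should be done together. Its theorem concerns prediction. The accuracy of the indexes is left open.

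In the existing literature, uniqueness of the representation was studied by Diaconis & Shahshahani (1984), Buhmann & Pinkus (1999) and Yuan (2011). Hall (1989) treated the estimation of the first projection. Chen (1991) obtained the one-dimensional rate for the regression function under a lower bound on the angles. In high dimension, Balasubramanian et al. (2018) and Oko et al. (2024) work with incoherent or nearly orthogonal indexes. The robust uniqueness theorem for tensors of Bhaskara et al. (2014) also needs well-conditioned factors.

Such conditions can fail when the signal is strong. Design 7 of Liang (2022), a benchmark going back to Li (1991), has a mean function of the form $(x'\alpha)h(x'\gamma)$ with $h$ bounded. If $F$ is a primitive of $h$, then
$$(x'\alpha)\,h(x'\gamma)=\lim_{t\to0}\frac{F(x'(\gamma+t\alpha))-F(x'\gamma)}{t}.\tag{1.0-2}$$
The functions on the right have two indexes that merge, and yet they stay far from every single-index model.

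In this article, we determine how well the indexes can be estimated without any angle condition. Let $\kappa$ be the distance from the regression function to the models with $D-1$ indexes, after removing polynomials of degree at most $2D-2$. For normal covariates, we show that a prediction error $e$ moves the indexes by at most $C(e/\kappa)^{1/D}$. In contrast, each true index stays within $Ce/\kappa$ of the fitted span. An estimator that first finds the span and then refits inside it on new observations turns out to be minimax. The dimension $p$ and the near-collision of the indexes therefore contribute two separate terms to the error.

The closest results concern other models. For mixtures with $D$ components, the minimax rate for the mixing distribution is $n^{-1/(4D-2)}$ (Heinrich & Kahn (2018); Wu & Yang (2020)). Doss et al. (2023) obtained $(p/n)^{1/4}+n^{-1/(4D-2)}$ for normal mixtures, and we borrow their plan of reducing the dimension first. Clustered point sources with bounded amplitudes were studied by Batenkov et al. (2021). In (1.0-1) the weights are replaced by unknown functions, which can be arbitrarily large and can cancel. The exponent $1/D$ is familiar from eigenvalue perturbation (Bhatia et al. (1990)), as is the use of the marriage theorem (Bhatia et al. (1983)). Our main new step is to splice two nearby $D$-index models with unmatched indexes into one nearby model with $D-1$ indexes. To the best of our knowledge, the minimax rate for the indexes of (1.0-1) without separation was not known.

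Chapter 2 treats normal covariates, and Chapter 3 treats an unknown design. Chapter 4 discusses the limits of the results. All proofs are in the appendix.

## CHAPTER 2. MULTI-INDEX ADDITIVE MODEL WITH NORMAL COVARIATES

Throughout, $D\ge2$ is known, $p\ge2$, and the pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$. We write $|\cdot|$ for the Euclidean norm of a vector or of the entries of a tensor. In this chapter, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the standard normal law.

### 2.1 Model Representation and Parametrization

#### 2.1.1 Hermite Representation of the Ridge Functions

Let $\mathcal R_D$ be the set of functions $g(x)=\sum_{d=1}^Df_d(x'\beta_d)$ with $|\beta_d|=1$ and $\|f_d\|<\infty$. We allow $D>p$. Expand $f_d=\sum_ka_{dk}H_k$ in the orthonormal Hermite polynomials. Every square-integrable function has a sequence of symmetric Hermite coefficient tensors $T_k$ (Janson (1997)), and
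$$T_k(g)=\sum_{d=1}^Da_{dk}\,\beta_d^{\otimes k},\qquad \|g\|^2=\sum_{k\ge0}|T_k(g)|^2.\tag{2.1-1}$$
Let $\Pi_K$ be the polynomials of degree at most $K$, and let $S_K$ be the orthogonal projection onto $\Pi_K$. Let $\mathcal R_{D,K}$ be the set of sums of $D$ ridge polynomials of degree at most $K$. By (2.1-1), $S_K$ maps $\mathcal R_D$ onto $\mathcal R_{D,K}$ and keeps the indexes.

#### 2.1.2 Loss and Signal Strength

An index is defined up to sign, and the list $\beta=(\beta_1,\dots,\beta_D)$ up to order. Let $\rho(u,v)$ be the sine of the angle between the lines through $u$ and $v$. This is a metric on lines. Our loss is
$$\ell(\beta,\tilde\beta)=\min_{\pi}\max_d\rho(\beta_d,\tilde\beta_{\pi(d)}),\tag{2.1-2}$$
where $\pi$ runs over permutations. We measure the signal by
$$\kappa(g)=\inf\{\|g-h\|:h\in\mathcal R_{D-1}+\Pi_{2D-2}\},\qquad\kappa_K(g)=\kappa(S_Kg).\tag{2.1-3}$$
The geometry of the indexes is described by $\Delta(\beta)=\min_{d\ne e}\rho(\beta_d,\beta_e)$, and by the smallest singular value $\sigma(\beta)$ of the matrix with columns $\beta_d^{\otimes(D-1)}$.

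**Proposition 1.** *Let $g\in\mathcal R_D$.*

*(i) $\kappa(g)>0$ if and only if $\Delta(\beta)>0$ and no $f_d$ is a polynomial of degree at most $2D-2$.*

*(ii) $\sigma(\beta)\ge\Delta(\beta)^{D-1}/\sqrt D$. If $\|f_d\|\le A$ for all $d$, then also $\sigma(\beta)\ge c\,\kappa_K(g)/A$, where $c>0$ depends only on $D$ and $K$.*

*(iii) Some member of $\mathcal R_D$ at positive distance from $\mathcal R_{D-1}+\Pi_{2D-3}$ has two representations with no index line in common.*

By (iii), the degree $2D-2$ in (2.1-3) cannot be lowered.

### 2.2 Stability of the Indexes

We first bound the error in the indexes by the error in the regression function.

**Theorem 1.** *Let $g,\tilde g\in\mathcal R_D$ have indexes $\beta,\tilde\beta$. Suppose $\kappa(g)>0$, and put $\varepsilon=\|g-\tilde g\|/\kappa(g)$. For a constant $C$ depending only on $D$,*

*(a) $\max_d\operatorname{dist}(\beta_d,\operatorname{span}\tilde\beta)\le C\varepsilon$;*

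*(b) $\ell(\beta,\tilde\beta)\le C\varepsilon^{1/D}$;*

*(c) $\ell(\beta,\tilde\beta)\le C\varepsilon/\sigma(\beta)$.*

The theorem places no bound on the size or smoothness of the ridge functions. Applied to a single Hermite degree, it is a perturbation bound for rank-$D$ decompositions of symmetric tensors of order at least $2D-1$. The examples in Section A.5 show that the exponent $1/D$ is optimal.

### 2.3 Estimation Procedure

Fix an integer $K\ge2D-1$. Lemma 3 in the appendix constructs a minimum distance fit in $\mathcal R_{D,K}$. We apply it twice.

**Step 1:** Compute the fit $\hat g_1$ from the first half of the sample.

**Step 2:** Let $\hat{\mathcal S}$ be a subspace of dimension $\min(p,D)$ containing the indexes of $\hat g_1$. Let $Q$ be the orthogonal projection onto it.

**Step 3:** Compute the fit $\hat g_2$ inside $\hat{\mathcal S}$ from the pairs $(QX_i,Y_i)$ in the second half. Report its indexes $\hat\beta$.

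### 2.4 Minimax Rate of Index Estimation

**Assumptions:**

**A1.** $X\sim\mathcal N_p(0,I)$, $\mathrm E(Y\mid X)=g(X)$ with $g\in\mathcal R_D$, and $\mathrm EY^4\le1$.

**A2.** $\kappa_K(g)\ge\kappa>0$.

**A3.** $\Delta(\beta)\ge\Delta$ and $\max_d\|f_d\|\le A$.

The moment bound in **A1** fixes the scale of the response. Assumption **A2** says that all $D$ indexes are needed to explain the Hermite terms of degrees $2D-1$ to $K$. It does not restrict the higher terms. In **A3** we allow $\Delta=0$ and $A=\infty$, so either condition can be dropped. We write $\asymp$ for equality up to constant factors.

**Theorem 2.** *There is $c_0>0$ depending only on $D$ such that, for all $n,p\ge2$, $\kappa\le c_0\min(1,A)$ and $0\le\Delta\le c_0$,*
$$\inf_{\hat\beta}\ \sup_{\mathbf{A1}\text{–}\mathbf{A3}}\mathrm E\,\ell(\beta,\hat\beta)\asymp\min\Big\{1,\ \frac1\kappa\sqrt{\frac pn}+\psi_n\Big\},\tag{2.4-4}$$
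*where*
$$\psi_n=\min\Big\{\Big(\frac1{\kappa\sqrt n}\Big)^{1/D},\ \frac1{\kappa\Delta^{D-1}\sqrt n},\ \frac A{\kappa^2\sqrt n}\Big\}.\tag{2.4-5}$$
*The constants depend only on $D$ and $K$. The estimator of Section 2.3 attains the rate without knowing $\kappa$, $\Delta$ or $A$, and it satisfies*
$$\mathrm E\max_d\operatorname{dist}(\beta_d,\hat{\mathcal S})\le C\kappa^{-1}\sqrt{p/n}.\tag{2.4-6}$$
*The lower bound holds with normal errors and ridge functions proportional to $H_{2D-1}$, and with linearly independent indexes if $p\ge D$. A lower bound of order $\min(1,\psi_n)$ holds even when the span of the indexes is known.*

For $p\ge D$, the examples in the lower bound satisfy the identifiability conditions B1–B3 of Liang (2022). Those conditions therefore do not give a uniform root-$n$ rate, even with a known central space.

For $A=1$, the first and third terms of (2.4-5) meet at $\kappa=n^{-(D-1)/(4D-2)}$. Both then equal $n^{-1/(4D-2)}$, so the mixture rate appears as one point of (2.4-5).

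One derivative is enough to remove $K$ from the statement.

**Corollary 1.** *Fix $0<\kappa\le c_0$. Over the laws satisfying **A1**, $\kappa(g)\ge\kappa$ and $\mathrm E|\nabla g(X)|^2\le1$,*
$$\inf_{\hat\beta}\sup\mathrm E\,\ell(\beta,\hat\beta)\asymp\min\{1,\ \sqrt{p/n}+n^{-1/(2D)}\},$$
*with constants depending only on $D$ and $\kappa$.*

Applying Theorem 1(b) to the first fit alone gives only $(p/n)^{1/(2D)}$. The refit in Step 3 removes $p$ from this term. In particular, the dimension does not affect the rate as long as $p\le n^{1-1/D}$.

### 2.5 Posterior Consistency of the Indexes

Theorem 1 holds for every $\tilde g\in\mathcal R_D$, so it applies to each posterior draw.

**Corollary 2.** *Let the true $g\in\mathcal R_D$ have $\kappa(g)>0$. Suppose a posterior on $\mathcal R_D$ gives probability tending to one to $\|\tilde g-g\|\le e_n$. Then it gives probability tending to one to the three bounds of Theorem 1 with $\varepsilon=e_n/\kappa(g)$.*

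The prior need not keep the indexes apart. The hypothesis is in the population norm, whereas Theorem 1 of Liang (2022) is stated in the empirical norm.

## CHAPTER 3. MULTI-INDEX ADDITIVE MODEL WITH AN UNKNOWN DESIGN

### 3.1 Model Representation

In this chapter $p$ is fixed. Let $\mathbb B$ be the unit ball, $\lambda$ the uniform law on it, and $\|\cdot\|_{\mathbb B}$ the norm of $L^2(\lambda)$. We now require each ridge term to lie in $L^2(\lambda)$, and define $\kappa_{\mathbb B}(g)$ by (2.1-3) with this norm.

### 3.2 Minimax Rate of Index Estimation

**Assumptions:**

**C1.** On $\mathbb B$, the law of $X$ has an unknown density $w$ with respect to $\lambda$, and $1/W\le w\le W$.

**C2.** On $\mathbb B$, $\mathrm E(Y\mid X)=g(X)$ is a sum of $D$ ridge functions, $g$ is bounded by one and 1-Lipschitz, and $\operatorname{Var}(Y\mid X)\le1$.

**C3.** $\kappa_{\mathbb B}(g)\ge\kappa$ and $\Delta(\beta)\ge\Delta$.

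Assumption **C1** involves neither smoothness of the design nor a linearity condition. In **C2**, the bounds concern the sum $g$ and not its components.

**Theorem 3.** *There is $c_0>0$ depending only on $p$ and $D$ such that, for $0<\kappa\le c_0$, $0\le\Delta\le c_0$ and $W\ge1$,*
$$\inf_{\hat\beta}\ \sup_{\mathbf{C1}\text{–}\mathbf{C3}}\mathrm E\,\ell(\beta,\hat\beta)\asymp\min\{n^{-1/(2D)},\ n^{-1/2}\Delta^{-(D-1)}\}.\tag{3.2-1}$$
*An estimator that does not use $\Delta$ attains this rate and satisfies $\mathrm E\max_d\operatorname{dist}(\beta_d,\operatorname{span}\hat\beta)\le Cn^{-1/2}$. The constants depend only on $p,D,\kappa,W$.*

If the index matrix has full column rank with smallest singular value bounded below, the last bound gives root-$n$ estimation of the central space for every $D$. For comparison, the procedure of Dalalyan et al. (2008), which does not use additivity, is proved root-$n$ up to a logarithm for $D\le4$ under second-order smoothness.

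## CHAPTER 4. DISCUSSION

For normal covariates, the error in the indexes has two sources. Finding their span costs $\sqrt{p/n}/\kappa$. Telling them apart inside the span costs $\psi_n$, which does not depend on $p$. A two-step procedure is thus rate optimal, and no joint fit can improve on its worst-case rate. The results also show that an accurate central space does not by itself justify interpreting the individual loadings.

Several restrictions remain. The number $D$ is known, and we have not tracked the constants in $D$ or $K$. Ridge functions that are polynomials of degree at most $2D-2$ are excluded. The sharp dependence on $p$ is proved only for normal covariates, and the search in Step 1 is exponential in $p$. We have not shown that the B-spline posterior of Liang (2022) attains the minimax rate.

## APPENDIX

The positive constants $c$ and $C$ may change from line to line. They depend only on $D$ unless stated otherwise. We often use that contracting a tensor with a unit vector or a unit tensor does not increase its norm.

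### A.1 Two Lemmas

The first lemma is a weak form of the interpolation theorem of Kergin (1980).

**Lemma 1.** *Let $t_1,\dots,t_M$ lie in a closed Euclidean ball $\Omega$, and let $\varphi\in C^{M-1}(\Omega)$. Some polynomial of degree at most $M-1$ agrees with $\varphi$ at every $t_i$ and has coefficients bounded by $C(M,\Omega)\|\varphi\|_{C^{M-1}(\Omega)}$.*

*Proof.* For $M=1$, take the constant $\varphi(t_1)$. For $M>1$, write
$$\varphi(t)=\varphi(t_1)+\sum_a(t-t_1)_a\,\varphi_a(t),\qquad\varphi_a(t)=\int_0^1(\partial_a\varphi)(t_1+u(t-t_1))\,du.$$
Here $\|\varphi_a\|_{C^{M-2}}\le\|\varphi\|_{C^{M-1}}$. By induction, replace each $\varphi_a$ by its interpolant at $t_2,\dots,t_M$. □

We next introduce a chart. Consider at most $2D$ unit vectors $y_i$, and work in their span, which has dimension at most $2D$. A union bound for a uniformly random direction gives a unit vector $v$ in the span with $|v'y_i|\ge c$ for all $i$. Change signs so that $v'y_i\ge c$, and write
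$$z_i=y_i/(v'y_i)=v+t_i,\qquad t_i\perp v,\quad|t_i|\le C.$$
Then $v'y_i=(1+|t_i|^2)^{-1/2}$ and $\rho(y_i,y_j)=(v'y_i)(v'y_j)\,|z_i\wedge(t_j-t_i)|$. Hence
$$c|t_i-t_j|\le\rho(y_i,y_j)\le|t_i-t_j|.\tag{A.1}$$
Fix an orthonormal basis of the span that starts with $v$. For a polynomial $\chi$ in $t$, let $|\chi|$ be its largest absolute coefficient.

**Lemma 2.** *Take $M$ of the vectors $y_i$. For all real $c_i$, all $k\ge M-1$, $0\le l\le D$ and $\deg\chi\le D$,*
$$\Big|\sum_ic_i\,\chi(t_i)\,y_i^{\otimes(k+l)}\Big|\le C|\chi|\,\Big|\sum_ic_i\,y_i^{\otimes k}\Big|.$$

*Proof.* First let $k=M-1$. The entries of the tensor on the right include the numbers $\sum_ic_i(v'y_i)^{M-1}t_i^\alpha$ for all monomials $t^\alpha$ of degree at most $M-1$. Each entry on the left has the form
$$\sum_ic_i(v'y_i)^{M-1}\varphi(t_i),\qquad\varphi(t)=\chi(t)\,t^\alpha(1+|t|^2)^{-l/2},$$
where $t^\alpha$ has degree at most $M-1+l$. Replace $\varphi$ by the polynomial of Lemma 1. The entry becomes a combination of entries on the right, with coefficients at most $C|\chi|$. The number of entries is bounded in terms of $D$, which proves this case.

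For $k>M-1$, apply this case with $c_i$ multiplied by a given entry of $y_i^{\otimes(k-M+1)}$. Square and sum over all such entries. The constant is unchanged. □

### A.2 Proof of Theorem 1

Apply the chart to the $2D$ indexes, with coordinates $t_d$ and $\tilde t_j$. Sign changes are absorbed in the ridge functions.

*Splicing.* Let $J,\tilde J\subset\{1,\dots,D\}$ satisfy $\#J+\#\tilde J=D+1$. Suppose that $\chi$ has degree at most $D$, with $\chi(t_d)=1$ for $d\in J$ and $\chi(\tilde t_j)=0$ for $j\in\tilde J$. Define
$$h(x)=\sum_d\{1-\chi(t_d)\}f_d(x'\beta_d)+\sum_j\chi(\tilde t_j)\tilde f_j(x'\tilde\beta_j).$$
At least $D+1$ of these $2D$ terms vanish, so $h\in\mathcal R_{D-1}$. The function $g-h$ is obtained from $g-\tilde g$ by multiplying each term by the value of $\chi$ at its index. Lemma 2 with $M=2D$ and $l=0$ gives
$$|T_k(g-h)|\le C|\chi|\,|T_k(g-\tilde g)|,\qquad k\ge2D-1.$$
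The lower degrees are absorbed in $\Pi_{2D-2}$. Summing squares gives $\kappa(g)\le C|\chi|\,\|g-\tilde g\|$, that is,
$$1\le C|\chi|\,\varepsilon.\tag{A.2}$$

*Part (a).* Suppose $\delta=\operatorname{dist}(\beta_d,\operatorname{span}\tilde\beta)>0$. Let $u$ be the normalized component of $\beta_d$ orthogonal to $\operatorname{span}\tilde\beta$, so that $u'\beta_d=\delta$. Take
$$\chi(t)=\frac{u'(v+t)}{u'(v+t_d)}.$$
It equals one at $t_d$, vanishes at every $\tilde t_j$, and has $|\chi|\le1/\delta$. So (A.2) gives $\delta\le C\varepsilon$.

*Part (b).* Suppose $\delta=\ell(\beta,\tilde\beta)>0$. Join $d$ to $j$ when $\rho(\beta_d,\tilde\beta_j)<\delta$. This bipartite graph has no perfect matching. By the marriage theorem, some set $J$ has at most $\#J-1$ neighbors. Choose a set $\tilde J$ of $D+1-\#J$ non-neighbors. By (A.1), $|t_d-\tilde t_j|\ge\delta$ for $d\in J$ and $j\in\tilde J$.

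Let $\zeta$ be a fixed smooth function supported in the open unit ball, with $\zeta(0)=1$. The function
$$\varphi(t)=1-\prod_{d\in J}\{1-\zeta((t-t_d)/\delta)\}$$
equals one at the points of $J$ and zero at the points of $\tilde J$. Its $C^D$ norm is at most $C\delta^{-D}$. Lemma 1 at these $D+1$ points gives an admissible $\chi$ with $|\chi|\le C\delta^{-D}$. So (A.2) gives $\delta^D\le C\varepsilon$.

*Part (c).* Let $s_k(d)$ be the distance from $\beta_d^{\otimes k}$ to the span of the $\beta_e^{\otimes k}$, $e\ne d$. Lemma 2 with $M=D$ and $\chi=1$ gives
$$s_{k+l}(d)\le Cs_k(d),\qquad k\ge D-1,\quad0\le l\le D.\tag{A.3}$$
In each degree $k\le N$, replace $\beta_d^{\otimes k}$ by its best approximation from that span, and drop the terms of $f_d$ of degree above $N$. This produces a member of $\mathcal R_{D-1}$. Letting $N\to\infty$,
$$\kappa(g)^2\le\sum_{k\ge2D-1}a_{dk}^2\,s_k(d)^2.\tag{A.4}$$
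Compare this with $\sum_k|T_k(g-\tilde g)|^2=\varepsilon^2\kappa(g)^2$. For each $d$, there must be a degree $k\ge2D-1$ with $a_{dk}s_k(d)\ne0$ and
$$|T_k(g-\tilde g)|\le\varepsilon|a_{dk}|\,s_k(d).$$

Take the unit tensor of order $k-D$ that is orthogonal to $\beta_e^{\otimes(k-D)}$ for $e\ne d$ and has inner product $s_{k-D}(d)$ with $\beta_d^{\otimes(k-D)}$. Contract $T_k(g-\tilde g)$ with it and divide by $a_{dk}s_{k-D}(d)$. By (A.3), $\beta_d^{\otimes D}$ is within $C\varepsilon$ of the span of the $\tilde\beta_j^{\otimes D}$. After rescaling, there is a $D\times D$ matrix $G$ with
$$\Big|z_d^{\otimes D}-\sum_jG_{jd}\,\tilde z_j^{\otimes D}\Big|\le C\varepsilon\quad\text{for all }d.\tag{A.5}$$

We finish with a matrix pencil, as in Hua & Sarkar (1990). Another union bound gives a unit vector $u\perp v$ with $|u'(t_d-\tilde t_j)|\ge c|t_d-\tilde t_j|$ for all $d,j$. Put $\Theta=\operatorname{diag}(u't_d)$ and $\tilde\Theta=\operatorname{diag}(u'\tilde t_j)$. Let $Z$ and $\tilde Z$ have columns $z_d^{\otimes(D-1)}$ and $\tilde z_j^{\otimes(D-1)}$. Contracting (A.5) with $v$ and with $u$ gives
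$$|Z-\tilde ZG|\le C\varepsilon,\qquad|Z\Theta-\tilde Z\tilde\Theta G|\le C\varepsilon.$$
Since $|z_d|\ge1$, the smallest singular value of $Z$ is at least $\sigma=\sigma(\beta)$. We may assume $\varepsilon\le c\sigma$, because $\ell\le1$. Then $\tilde ZG$ has smallest singular value at least $\sigma/2$, and $G$ is invertible. Also
$$|\tilde ZG\,(G^{-1}\tilde\Theta G-\Theta)|=|\tilde Z\tilde\Theta G-\tilde ZG\Theta|\le C\varepsilon,$$
so $|G^{-1}\tilde\Theta G-\Theta|\le C\varepsilon/\sigma$.

By Gershgorin's theorem, the eigenvalues $u'\tilde t_j$ lie in the discs of radius $C\varepsilon/\sigma$ about the numbers $u't_d$. Each connected component of their union contains as many eigenvalues as discs. The two lists can therefore be matched within $2DC\varepsilon/\sigma$. The choice of $u$ and (A.1) give (c). □

### A.3 Proof of Proposition 1

For any unit vector $y$, there is a unit vector orthogonal to $y$ whose inner product with $\beta_d$ is $\rho(\beta_d,y)$. We use such vectors in (i) and (ii).

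(i) Necessity is clear. For sufficiency, let $h\in\mathcal R_{D-1}$ and $\Delta=\Delta(\beta)$. Each index of $h$ is at distance less than $\Delta/2$ from at most one $\beta_d$. So some $\beta_d$ is at distance at least $\Delta/2$ from the other $2D-2$ indexes of $g$ and $h$. Contracting with the corresponding $2D-2$ vectors gives $|T_k(g-h)|\ge(\Delta/2)^{2D-2}|a_{dk}|$ for $k\ge2D-1$. Thus
$$\kappa(g)\ge(\Delta/2)^{2D-2}\min_d\Big(\sum_{k\ge2D-1}a_{dk}^2\Big)^{1/2}>0.$$

(ii) We have $|\sum_ec_e\beta_e^{\otimes(D-1)}|\ge|c_d|\,s_{D-1}(d)$ for each $d$. Hence $\sigma(\beta)\ge\min_ds_{D-1}(d)/\sqrt D$. Contracting with $D-1$ vectors as above gives $s_{D-1}(d)\ge\Delta(\beta)^{D-1}$. Finally, (A.4) for $S_Kg$ and repeated use of (A.3) give $\kappa_K(g)\le C(D,K)\,A\,s_{D-1}(d)$.

(iii) For a symmetric tensor $T$ of order $k\ge2D-2$, define a $D\times D$ matrix $\mathsf H(T)$. Its $(i,j)$ entry, for $0\le i,j\le D-1$, is the entry of $T$ with $i+j$ subscripts equal to 2 and the rest equal to 1. Then
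$$\mathsf H(y^{\otimes k})=y_1^{k-2D+2}\,m(y)m(y)',\qquad m(y)=(y_1^{D-1-i}y_2^{i})_{i=0}^{D-1}.$$
So $\mathsf H(T_k(h))$ is singular for every $h\in\mathcal R_{D-1}$. The operator norm of $\mathsf H(T)$ is at most $D|T|$, and therefore
$$|T-T_k(h)|\ge\sigma_{\min}(\mathsf H(T))/D\quad\text{for all }h\in\mathcal R_{D-1}.\tag{A.6}$$

Now take unit vectors $y^{(1)},\dots,y^{(2D)}$ on distinct lines in the first coordinate plane, and let $k=2D-2$. Their $k$th tensor powers lie in a space of dimension $2D-1$, and any $2D-1$ of them are independent by Vandermonde's formula. Hence $\sum_ic_iH_k(x'y^{(i)})=0$ with all $c_i\ne0$. The sum of the first $D$ terms has two representations with no common line. Its matrix $\mathsf H$ is nonsingular, again by Vandermonde's formula, so (A.6) gives the positive distance. □

### A.4 Proof of the Upper Bound in Theorem 2

In this section the constants depend on $D$ and $K$.

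**Lemma 3.** *Under **A1** in dimension $m$, there is an estimator $\hat g\in\mathcal R_{D,K}$ with $\mathrm E\|\hat g-S_Kg\|\le C\sqrt{m/n}$.*

*Proof.* Consider the unit-norm polynomials $\phi(U'x)$ of degree at most $K$, where $U$ has $\min(m,2D)$ orthonormal columns. Their coefficient tensors are $U^{\otimes k}T_k(\phi)$, so they are $K$-Lipschitz in $U$ for the operator norm. A volume bound shows that this class has a $1/2$-net $\Phi$ with $\log\#\Phi\le Cm$. Consequently,
$$\|h-\tilde h\|\le2\max_{\phi\in\Phi}|\langle h-\tilde h,\phi\rangle|\qquad\text{for }h,\tilde h\in\mathcal R_{D,K}.\tag{A.7}$$
Gaussian hypercontractivity (Janson (1997)) gives $(\mathrm E\phi^4)^{1/2}\le3^K$ for $\phi\in\Phi$. Thus $\mathrm E\{Y\phi(X)\}^2\le3^K$.

We use the standard median-of-means construction. Choose an odd integer $B$ with $\log\#\Phi+2\le B\le Cm$. If $n<B$, the estimator $\hat g=0$ suffices, since $\|g\|\le1$. Otherwise form $B$ blocks of size $\lfloor n/B\rfloor$. Let $\hat\mu_\phi$ be the median of the block averages of $Y\phi(X)$, and put
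$$\xi=\max_{\phi\in\Phi}|\hat\mu_\phi-\langle g,\phi\rangle|.$$
By Chebyshev's inequality and a union bound, for $t\ge1$,
$$\mathrm P\Big(\xi>t\sqrt{3^K/\lfloor n/B\rfloor}\Big)\le\#\Phi\cdot2^Bt^{-B}\le(2e/t)^B.$$
Integration gives $\mathrm E\xi\le C\sqrt{m/n}$.

Fix a dense sequence in $\mathcal R_{D,K}$, with a representation for each member. Let $\hat g$ be the first member that minimizes $\max_\phi|\langle h,\phi\rangle-\hat\mu_\phi|$ up to $n^{-1/2}$. Since $S_Kg\in\mathcal R_{D,K}$, (A.7) gives $\|\hat g-S_Kg\|\le4\xi+2n^{-1/2}$. □

Put $\varepsilon_1=\|\hat g_1-S_Kg\|/\kappa$. By Lemma 3, $\mathrm E\varepsilon_1\le C\kappa^{-1}\sqrt{p/n}$. Theorem 1(a), applied to $S_Kg$ and $\hat g_1$, gives
$$\tau:=\max_d\operatorname{dist}(\beta_d,\hat{\mathcal S})\le C\varepsilon_1.$$
This proves (2.4-6).

Condition on the first half of the sample. The second half satisfies **A1** inside $\hat{\mathcal S}$, with regression function $g^Q=\mathrm E\{g(X)\mid QX\}$. By Mehler's formula,
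$$g^Q(x)=\sum_d\sum_ka_{dk}|Q\beta_d|^kH_k(x'\gamma_d),\qquad\gamma_d=Q\beta_d/|Q\beta_d|,$$
where a term with $Q\beta_d=0$ is a constant. So $g^Q\in\mathcal R_D$, and its ridge functions have norm at most $A$. Put $\varepsilon_2=\|\hat g_2-S_Kg^Q\|/\kappa$. Lemma 3 in dimension at most $D$ gives $\mathrm E\varepsilon_2\le C/(\kappa\sqrt n)$.

Suppose $\varepsilon_1\le c$, with $c$ so small that $\varepsilon_1$ and $\tau$ are at most $1/2$. Then $\rho(\beta_d,\gamma_d)\le\tau$ for all $d$. Conditional expectation given $QX$ is an orthogonal projection that commutes with $S_K$ and fixes $\hat g_1$. Hence $\|S_Kg-S_Kg^Q\|\le\kappa\varepsilon_1$, and $\kappa_K(g^Q)\ge\kappa/2$. Theorem 1(b), (c) and Proposition 1(ii) now give
$$\ell(\gamma,\hat\beta)\le C\min\{\varepsilon_2^{1/D},\ \varepsilon_2A/\kappa\}.$$

Next let $\Delta>0$. If $\tau\le\Delta/4$, then $\Delta(\gamma)\ge\Delta/2$, and the same results give $\ell(\gamma,\hat\beta)\le C\varepsilon_2\Delta^{1-D}$. If $\tau>\Delta/4$, we use instead
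$$\varepsilon_2^{1/D}\le\Delta+\varepsilon_2\Delta^{1-D}\le4\tau+\varepsilon_2\Delta^{1-D}.$$
In all cases, the triangle inequality yields
$$\ell(\beta,\hat\beta)\le C\varepsilon_1+C\min\{\varepsilon_2^{1/D},\ \varepsilon_2\Delta^{1-D},\ \varepsilon_2A/\kappa\}.$$
This also holds when $\varepsilon_1>c$, because $\ell\le1$. Take expectations and apply Jensen's inequality. □

### A.5 Proof of the Lower Bound in Theorem 2 and of Corollary 1

Let $r=1/(\kappa\sqrt n)$, $k=2D-1$ and $q=\min(p,D)$. Take independent $\mathcal N(0,1/4)$ errors. The Kullback–Leibler divergence between the samples from $g$ and $\tilde g$ is then $2n\|g-\tilde g\|^2$.

*The examples.* Let $b(t)=(1,t,\dots,t^{q-1},0,\dots,0)'$. For $0<\delta\le\delta_0$ and $0\le\eta\le\eta_0$, put
$$P_\eta(t)=\prod_{d=1}^D(t-d\delta)+\eta\delta^D.$$
Its roots are $t_d=\delta u_d(\eta)$, where $u_d(0)=d$ and $u_d$ does not depend on $\delta$. By the implicit function theorem, for small $\eta_0$ the roots are real and
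$$c\eta\le|u_d(\eta)-d|\le1/4.\tag{A.8}$$
For small $\delta_0$, they lie inside the unit circle and $|P_\eta|\ge1/2$ on that circle. Define
$$T^{(\eta)}=\sum_{d=1}^D\frac{b(t_d)^{\otimes k}}{\prod_{e\ne d}(t_d-t_e)}=\frac1{2\pi\mathrm i}\oint_{|t|=1}\frac{b(t)^{\otimes k}}{P_\eta(t)}\,dt.$$
Let $g_\eta$ have $T_k(g_\eta)=2D\kappa\,T^{(\eta)}$ and no other Hermite terms. It belongs to $\mathcal R_D$, with indexes $\beta_d^{(\eta)}=b(t_d)/|b(t_d)|$. These span the first $q$ coordinates, and they are linearly independent if $p\ge D$. The integral formula gives
$$\|g_\eta\|\le C\kappa,\qquad\|g_\eta-g_0\|\le C\kappa\eta\delta^D.\tag{A.9}$$

As $\delta\to0$, we have $P_\eta\to t^D$ uniformly in $\eta$. The $(i,j)$ entry of $\mathsf H(T^{(\eta)})$ therefore tends to one if $i+j=D-1$, and to zero otherwise. For small $\delta_0$, the smallest singular value of this matrix is at least $1/2$. By (A.6), $\kappa_K(g_\eta)=\kappa(g_\eta)\ge\kappa$.

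By (A.1) and (A.8),
$$\Delta(\beta^{(\eta)})\ge c\delta,\qquad\max_d\|f_d\|\le C\kappa\delta^{1-D},\qquad\ell(\beta^{(0)},\beta^{(\eta)})\ge c\eta\delta.\tag{A.10}$$
For small $c_0$, (A.9) and hypercontractivity give $\mathrm Eg_\eta^4\le4^{-4}$. Minkowski's inequality then gives $\mathrm EY^4\le1$.

*The term $\psi_n$.* For a large constant $C_1$, choose
$$\delta=\max\{C_1\Delta,\ C_1(\kappa/A)^{1/(D-1)},\ \min(r^{1/D},\delta_0)\},\qquad\eta=\eta_0\min(1,r\delta^{-D}).$$
If $c_0$ is small, then $\delta\le\delta_0$, and (A.10) shows that $g_0$ and $g_\eta$ satisfy **A3**. By (A.9), their divergence is bounded by a constant. Le Cam's two-point bound (Tsybakov (2009), Chapter 2) gives a risk of at least
$$c\,\eta\delta\ge c\min(\delta,\ r\delta^{1-D})\ge c\min(1,\psi_n).$$
The two hypotheses have the same span, so knowing it does not help.

*The term $r\sqrt p$.* Since $\min(1,r)\le\min(1,\psi_n)$, we may assume that $p$ exceeds a large constant. Take $g_0$ with $\delta=\delta_0$. Choose at least $e^{cp}$ unit vectors $u$, orthogonal to the first $D$ coordinates and at mutual distance at least $1/2$.

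Let $g^u$ be obtained by rotating the indexes of $g_0$ through an angle $\theta\le1/10$ in the plane spanned by $u$ and the first coordinate vector. Each $g^u$ satisfies **A1**–**A3**, and $\|g^u-g_0\|\le C\kappa\theta$. Use the chart in which $v$ is the first coordinate vector. Every index of $g^u$ then has component $(\tan\theta)u$ outside the first $D$ coordinates. By (A.1), distinct hypotheses are at loss at least $c\theta$ from each other.

Take $\theta=c_1\min(1,r\sqrt p)$. The divergences are at most $Cc_1^2p$. For small $c_1$, Fano's inequality gives a risk of at least $c\theta$. Combining the two lower bounds proves (2.4-4). □

*Proof of Corollary 1.* We have $\mathrm E|\nabla g|^2=\sum_kk|T_k(g)|^2$. So $\|g-S_Kg\|\le\kappa/2$ for $K=\max(2D-1,\lceil4/\kappa^2\rceil)$, and then $\kappa_K(g)\ge\kappa/2$. The upper bound follows from Theorem 2 with $\Delta=0$ and $A=\infty$. The examples above have $\mathrm E|\nabla g|^2=(2D-1)\|g\|^2\le1$ for small $c_0$, which gives the lower bound. □

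### A.6 Proof of Theorem 3

Here the constants depend on $p,D,\kappa,W$. Inner products and the projections $S_N$ are now those of $L^2(\lambda)$.

*Step 1: transfer of Theorem 1.* Let $U_k$ be the $k$th orthogonal polynomial for the law of $x'\beta$ under $\lambda$. It does not depend on the unit vector $\beta$, and it has the parity of $k$. The slice $x'\beta=t$ is a ball of radius $\sqrt{1-t^2}$. So the conditional mean of a polynomial of degree $j$ is a polynomial of degree at most $j$ in $t$. It follows that $U_k(x'\beta)$ is orthogonal to $\Pi_{k-1}$, as observed for the disc by Logan & Shepp (1975). Thus $S_K$ again maps ridge sums to $\mathcal R_{D,K}$ and keeps the indexes.

Let $K\ge2D-1$. For $h\in\Pi_K$, both $\kappa(h)$ and $\kappa_{\mathbb B}(h)$ are therefore distances to the same set $\mathcal R_{D-1,K}+\Pi_{2D-2}$. All norms on $\Pi_K$ are equivalent. Hence Theorem 1 holds on $\mathcal R_{D,K}$ with $\|\cdot\|_{\mathbb B}$ and $\kappa_{\mathbb B}$, with a constant depending on $p,D,K$.

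The same equivalence, with $K=2D-1$, gives the lower bound. Take $X\sim\lambda$ and a constant multiple of the pair $g_0,g_\eta$ from Section A.5, with $A=\infty$. It satisfies **C1**–**C3** for small $c_0$, and Le Cam's bound applies as before.

*Step 2: a covering bound.* Let $\mathcal G$ be the class of functions in **C2**. We show that it has a $2^{-j}$-net $\mathcal G_j\subset\mathcal G$ in $L^2(\lambda)$ with
$$\log\#\mathcal G_j\le C2^j.\tag{A.11}$$
Jackson's theorem gives $\|g-S_Ng\|_{\mathbb B}\le C/N$ on $\mathcal G$. The component of $g$ in $\Pi_k\ominus\Pi_{k-1}$ lies in
$$E_k(\beta)=\operatorname{span}\{U_k(x'\beta_d):d\le D\}.$$

We count these spaces by sign patterns, a method used for ridge functions by Maiorov (1999). A family of $M$ real polynomials of degree at most $L$ in $V$ variables has at most $(CLM)^V$ sign patterns, zero signs included (Pollack & Roy (1993)).

In an orthonormal basis, the coordinates of $U_k(x'\beta_d)$ are polynomials of degree at most $k$ in $\beta_d$. Take any subset of these $D$ functions. When it is linearly independent, the entries of the projection onto its span are ratios $a/b$ of polynomials in $\beta$ of degree at most $2kD$, where $b$ is the Gram determinant.

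Let $\theta=1/(N\dim\Pi_N)$. Record the signs of $b$ and of $a-i\theta b$, for all subsets, all entries, all $k\le N$ and all integers $|i|\le1/\theta$. These signs determine each projection onto $E_k(\beta)$ up to $1/N$ in operator norm. There are at most $CN^C$ patterns. Choose one representative $\bar\beta$ for each. Every $g\in\mathcal G$ is then within $C/N$ of its projection onto $\bigoplus_{k\le N}E_k(\bar\beta)$ for some representative.

Take $N=2^J$, and split the degrees into dyadic blocks $j=0,\dots,J$. Block $j$ of this projection has dimension at most $C2^j$ and norm at most $C2^{-j}$. Cover it to accuracy $2^{j-2J}$. The total error is at most $2/N$, and the logarithm of the number of points is at most
$$C\log(2N)+C\sum_{j\le J}2^j(1+J-j)\le CN.$$
Moving the centers into $\mathcal G$ at most doubles the radius. This proves (A.11).

*Step 3: estimation of $S_Kg$.* Fix $K\ge2D-1$ so that $\|g-S_Kg\|_{\mathbb B}\le\kappa/2$ on $\mathcal G$. Choose $J$ with $\sqrt n\le2^J<2\sqrt n$. We use minimax balancing weights, as in Hirshberg & Wager (2021).

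Let $\phi$ be a member of an orthonormal basis of $\Pi_K$. Among weights with $|\omega_i|\le W\sup_{\mathbb B}|\phi|$, and $\omega_i=0$ when $X_i\notin\mathbb B$, choose $\hat\omega$ to minimize
$$B(\omega)=\max_{h\in\mathcal G_J}\Big|\frac1n\sum_i\omega_ih(X_i)-\langle h,\phi\rangle\Big|.$$
This linear program uses only the covariates. The weights $\omega_i^*=\phi(X_i)\mathbb 1(X_i\in\mathbb B)/w(X_i)$ are feasible, and for them the expression inside the maximum is a centered empirical process.

Chain this process through $\mathcal G_0,\dots,\mathcal G_J$. At level $j$ there are at most $e^{C2^j}$ increments. Each is bounded by $C$ and has standard deviation at most $C2^{-j}$. Bernstein's maximal inequality gives
$$\mathrm EB(\hat\omega)\le\mathrm EB(\omega^*)\le C\sum_{j\le J}\Big(2^{-j}\sqrt{2^j/n}+2^j/n\Big)\le Cn^{-1/2}.$$

Estimate $\langle g,\phi\rangle$ by $n^{-1}\sum_i\hat\omega_iY_i$. Given the covariates, the noise has mean zero and variance at most $C/n$. Replace $g$ by a nearest member of $\mathcal G_J$. Since the weights and $w$ are bounded, this changes the weighted average by at most $Cn^{-1/2}$ in mean, and changes $\langle g,\phi\rangle$ by at most $n^{-1/2}$. So each coefficient has mean absolute error at most $Cn^{-1/2}$.

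*Step 4: conclusion.* Let $\hat g\in\mathcal R_{D,K}$ be closest, up to $n^{-1/2}$, to the polynomial with these estimated coefficients. Let $\hat\beta$ be its indexes. Then
$$\mathrm E\|\hat g-S_Kg\|_{\mathbb B}\le Cn^{-1/2},\qquad\kappa_{\mathbb B}(S_Kg)\ge\kappa/2.$$
Apply Theorem 1 in the form of Step 1. Part (a) gives the bound for the span. Parts (b) and (c), Proposition 1(ii) and Jensen's inequality give the upper bound in (3.2-1). □
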